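\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sums of Independent Riff-Shuffle Variables are Unimodal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove that every finite sum of independent riff-shuffle (minimum negative binomial) random variables is unimodal,
whatever their parameters, although the summands need not be log-concave. As a consequence, every linear combination
of finitely many independent folded normal variables is unimodal.
\end{abstract}

\vskip 1cm

Two teams play until one of them has won $m\geq1$ games. If the games are independent, and the teams win each of them with
probabilities $p$ and $q=1-p$, where $0<p<1$, then the loser of the series ends up with $k$ wins with probability
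\[
  f_k = \binom{m+k-1}{k}(p^m q^k + q^m p^k), \qquad k=0,\dots,m-1.
\]
This is the riff-shuffle distribution of Uppuluri and Blot~\cite{UpBl70}, or minimum negative binomial
distribution~\cite{ZhBuZe00}. Gerhold~\cite{Ge07} proved that it is unimodal, and that it fails to be log-concave
if $p\neq\frac12$ is fixed and $m$ is large. We ask whether the total number of games in several independent series,
each with its own $m$ and $p$, is still unimodal. Theorem~\ref{thm:main} shows that it always is.
Corollaries~\ref{cor:signs} and~\ref{cor:normal} extend this to sums with signs, and to linear combinations
of the absolute values of independent normal variables.

The question arises from the lack of log-concavity. By a theorem of Keilson and Gerber~\cite{KeGe71}, the log-concave
mass functions are precisely those whose convolution with every unimodal mass function is unimodal. Together
with~\cite{Ge07}, this covers sums in which all summands but one are log-concave. A theorem of Odlyzko and
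Richmond~\cite{OdRi85} covers identically distributed summands, provided that their number exceeds a bound depending
on $m$ and $p$. We know of no earlier result on the remaining cases. In general, a convolution of two unimodal
distributions can have any number of modes~\cite{Sa93}.

For a mass function $h$ with support $\{0,\dots,N\}$, put $r_h(n)=h_{n-1}/h_n$ for $0\leq n\leq N$, and let
$r_h(n)=0$ for $n<0$ and $r_h(n)=\infty$ for $n>N$. Given $\tau>1$, we call $h$ \emph{$\tau$-regular} if
\[
  r_h(n)<r_h(n+1) \qquad\text{whenever } n\geq0 \text{ and } r_h(n+1)<\tau.
\]
Thus the ratios increase strictly until they reach $\tau$, and never fall below $\tau$ afterwards. Such an $h$ is
unimodal, attains its maximum at no more than two adjacent points, and is log-concave up to the mode. The sequence
$(\tau^n h_n)$ is unimodal, too. Regularity is a strengthened form of Yamazato's property~\cite{Wa92,Ya78}.
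It is not preserved by convolution: the mass function proportional to $(13,6,5)$ is $\frac65$-regular, but its
convolution square, proportional to $(169,156,166,60,25)$, is not unimodal. We will therefore need quantitative
information about the summands.

Without loss of generality, $m\geq2$ and $p\leq\frac12$. We write
\[
  \varepsilon=e^{-2t}=\frac pq, \qquad c=\cosh t, \qquad \kappa=\frac1{2m-2}, \qquad \varphi=\frac45\sqrt\kappa,
\]
and index the distribution by the winning margin: $G_j=f_{m-j}$ for $1\leq j\leq m$, and $G_0=G_{m+1}=0$.
Since $p^{-j}+q^{-j}=2(2c)^j\cosh jt$, the ratios $R_j=G_{j+1}/G_j=r_f(m-j)$, $1\leq j\leq m$, factor as
$R_j=\alpha_j\beta_j$, where
\begin{gather*}
  \alpha_j=\frac{2(m-j)}{2m-1-j}=2-\frac1{1-\kappa(j-1)}, \\
  \beta_j=\frac{c\cosh(j+1)t}{\cosh jt}=c^2+c\sinh t\tanh jt=\frac{1-\delta_j}{2p}, \\
  \delta_j=\frac{(1-\varepsilon)\varepsilon^j}{1+\varepsilon^j}=\frac{e^{-(j+1)t}\sinh t}{\cosh jt}.
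\end{gather*}
Note that $\alpha_1=1$, $\alpha_j-\alpha_{j+1}\geq\kappa$, $R_1=(p^2+q^2)/(2pq)$, and $R_m=0$.

\begin{proposition}\label{prop:ratios}
  The sequence $(R_j)_{j=1}^m$ is strictly concave. The riff-shuffle distribution is log-concave if and only if
  \[
    2(m-2)pq(q-p)^2\leq(p^2+q^2)^2.
  \]
  Moreover, $R_2>R_1$ implies $m\geq7$, and $R_3>R_2$ implies $m\geq14$.
\end{proposition}
\begin{proof}
  As functions of a real variable $j\in[1,m]$, the factor $\alpha$ is non-negative, decreasing, and has $\alpha''<0$,
  while $\beta$ is positive, non-decreasing, and concave. Hence $(\alpha\beta)''<0$. In particular, $f$ is log-concave
  if and only if $R_2\leq R_1$. Comparing $\beta_{j+1}/\beta_j-1$ with $\alpha_j/\alpha_{j+1}-1$, we find for
  $1\leq j\leq m-2$ that
  \begin{equation}\label{eq:ascent}
    R_{j+1}>R_j \quad\Longleftrightarrow\quad
    \frac{\sinh^2t}{\cosh^2(j+1)t}>\frac{m-1}{(2m-1-j)(m-1-j)}.
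  \end{equation}
  Let $S=\sinh^2t=(q-p)^2/(4pq)$. For $j=1$ the inequality reads $S/(1+2S)^2>1/(2m-4)$. This gives the criterion,
  and it forces $m\geq7$, because $S/(1+2S)^2\leq\frac18$. For $j=2$ the left-hand side is $S/((1+S)(1+4S)^2)$,
  with maximum $(2\sqrt3-3)/9<0.052$ at $1+4S=\sqrt3$, whereas the right-hand side is at least $6/115>0.052$
  for $4\leq m\leq13$.
\end{proof}

We call a riff-shuffle distribution \emph{exceptional} if $R_2\geq R_1$. In this case $p<\frac12$ and $R_1>1$, and
concavity shows that $f$ is $R_1$-regular. Otherwise $(R_j)$ decreases strictly, and $f$ is $\tau$-regular for all $\tau$.

We will add the summands one at a time. The initial ascent of $(R_j)$ can do harm only if the mass function of the
other summands rises abruptly just before its ratios reach $\tau$. The next result shows that a single exceptional
summand prevents this.

\begin{proposition}\label{prop:smooth}
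  Let $f$ be exceptional, let $\tau=R_1$, and let $h=f*v$, where $v$ is $\tau$-regular (possibly the point mass at zero).
  Let $n_0$ be the least integer with $r_h(n_0)\geq\tau$. If $0<\rho<1$ and the integer $i\geq0$ satisfy
  \begin{equation}\label{eq:hyp}
    \frac1{1-p\tau(1-\varphi)}-\frac1{1-p\rho}\geq2\kappa i,
  \end{equation}
  then $r_h(n_0-i)\geq\rho$.
\end{proposition}
\begin{proof}
  For $n$ in the support $\{0,\dots,N\}$ of $h$, we have $h_n=\sum_{j=1}^mG_jv_{n-m+j}$, and we define the average
  \[
    Q_n=\frac1{h_n}\sum_{j=1}^m pR_j\,G_jv_{n-m+j}\in[0,\tfrac12].
  \]
  Then $Q_0=0$, $Q_N=p\tau$, and
  \begin{equation}\label{eq:Q}
    ph_{n-1}=Q_nh_n+pG_1v_{n-m}.
  \end{equation}
  It follows that $p\,r_h(n)\geq Q_n$, and so $n_0\leq N$.

  We first show that $Q_{n_0}\geq p\tau(1-\varphi)$. Let $(\omega_j)_{j=1}^m$ be the probability vector proportional to
  $(\tau^{-j}G_j)$. Since $\omega_{j+1}/\omega_j=\alpha_j\beta_j/\beta_1\geq\alpha_j$, the number $\omega_1$ is at most
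  the value of $G_1$ for $p=\frac12$. That is,
  \[
    \omega_1\leq\binom{2m-2}{m-1}4^{1-m}\leq\frac1{\sqrt{\pi(m-1)}}<\varphi.
  \]
  It thus suffices to prove that $y:=1-Q_{n_0}/(p\tau)$ is at most $\omega_1$. Put
  \[
    s_j=1-R_j/\tau, \qquad V_j=\tau^jv_{n_0-m+j}, \qquad \bar V=\sum_{j=1}^m\omega_jV_j.
  \]
  Then $y\bar V=\sum\omega_js_jV_j$, and $\sum\omega_js_j$ telescopes to $\omega_1$. By~\eqref{eq:Q}, the inequality
  $r_h(n_0)\geq\tau$ means that $y\leq\omega_1V_0/\bar V$, so we may suppose that $V_0>\bar V$.

  The sequence $(s_j)$ is convex with $s_1=0$ and $s_m=1$, and $(V_j)$ is unimodal. Hence each of the conditions
  $V_j\leq\bar V$ and $s_j\geq\omega_1$ defines a non-empty final segment of $\{1,\dots,m\}$. Let $j_0$ be the least index
  that lies in both. Then $s_j-s_{j_0}$ and $V_{j_0}-V_j$ are non-positive for $1\leq j<j_0$ and non-negative
  for $j\geq j_0$. Now
  \[
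    (y-\omega_1)\bar V=\sum_{j=1}^m\omega_j(s_j-s_{j_0})(V_j-\bar V)=\sum_{j=1}^m\omega_j(s_j-\omega_1)(V_j-V_{j_0}).
  \]
  One of the two segments begins at $j_0$, and the corresponding sum has no positive term. This proves $y\leq\omega_1$.

  To pass from $n$ to $n-1$, we use the function
  \[
    F(X)=m-\frac{(m-1)^2}{m-2+X}, \qquad\text{which satisfies}\qquad \frac1{1-F(X)}=\frac1{1-X}-2\kappa.
  \]
  As $f$ is exceptional, $m\geq3$. On $[0,\frac12]$ the function $F$ increases and $XF(X)$ is convex. On $(0,\frac12]$
  the quotient $F(X)/X$ increases, its derivative having the sign of $m-2+2X-mX^2$. Since
  $F(\alpha_j/2)=\alpha_{j+1}/2$ and $pR_j=(1-\delta_j)\alpha_j/2$, we obtain
  \[
    pR_{j+1}\geq(1-\delta_j)F(\alpha_j/2)\geq F(pR_j), \qquad 1\leq j<m.
  \]
  For $1\leq n\leq N$, Jensen's inequality therefore gives
  \begin{align*}
    Q_{n-1}\cdot ph_{n-1}&=p\tau\cdot pG_1v_{n-m}+\sum_{j=1}^{m-1}(pR_{j+1})(pR_j)G_jv_{n-m+j} \\
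    &\geq p\tau\cdot pG_1v_{n-m}+F(Q_n)\cdot Q_nh_n,
  \end{align*}
  and~\eqref{eq:Q} yields $Q_{n-1}\geq\min\{p\tau,F(Q_n)\}$.

  Let $X_0=p\tau(1-\varphi)$ and $X_{k+1}=F(X_k)$. By~\eqref{eq:hyp}, we have $p\rho\leq X_k<p\tau$ for $0\leq k\leq i$.
  Induction shows that $Q_{n_0-k}\geq X_k$ for these $k$; the index $n_0-k$ stays positive because $Q_0=0$.
  In particular, $p\,r_h(n_0-i)\geq p\rho$.
\end{proof}

This bound must be weighed against the ascent of $(R_j)$ for the summand that is being added. If $R_z>R_1$, then by
concavity the indices $j<z$ with $R_j<R_z$ form a set $\{1,\dots,\ell\}$, where $\ell\geq1$.

\begin{proposition}\label{prop:defect}
  Suppose that $R_z>R_1$, define $\ell$ as above, and put $T=\kappa(z-1)$. There is a number $0<\rho<1$ such that
  \begin{equation}\label{eq:defect}
    \sum_{j=1}^\ell\rho^{-j}(R_z-R_j)G_j\leq G_1,
  \end{equation}
  and such that for all $0<p'\leq\frac12$, with $q'=1-p'$ and $\tau'=(p'^2+q'^2)/(2p'q')$,
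  \begin{equation}\label{eq:partner}
    \frac1{1-p'\tau'(1-\varphi)}-\frac1{1-p'\rho}\geq2T.
  \end{equation}
\end{proposition}
\begin{proof}
  We have $\tau'\geq1$ and $p'\tau'=q'-1+1/(2q')\in[\sqrt2-1,\frac12]$, and~\eqref{eq:partner} is equivalent to
  \begin{equation}\label{eq:partner2}
    p'\bigl(\tau'(1-\varphi)-\rho\bigr)\geq2T\bigl(1-p'\tau'(1-\varphi)\bigr)(1-p'\rho).
  \end{equation}
  From $R_z>R_j$ we get
  \begin{equation}\label{eq:alpha}
    2-\frac1{1-T}=\alpha_z>\alpha_j(1-\delta_j), \qquad 1\leq j\leq\ell.
  \end{equation}

  \emph{The case $\ell=1$.} We take $\rho=1-\varphi-\frac{10}3T$. Since $\delta_1\leq3-2\sqrt2<\frac3{17}$,
  inequality~\eqref{eq:alpha} gives $T<\frac3{20}$. Together with $\varphi<\sqrt\kappa\leq\sqrt T$, this shows
  that $\rho>\frac12-\sqrt T>0$. As $\alpha_z\leq1-T$, we have
  \[
    R_z-R_1\leq\frac{\delta_1-T}{2p}=\frac12\Bigl(1-\varepsilon-T-\frac T\varepsilon\Bigr)\leq\frac12-\sqrt T<\rho,
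  \]
  which is~\eqref{eq:defect}. By Proposition~\ref{prop:ratios}, $m\geq7$, and so $\varphi<\frac14$. The left-hand side
  of~\eqref{eq:partner2} is at least $\frac{10}3Tp'\tau'$, and the right-hand side is at most $2T(1-\frac34p'\tau')$.
  Thus~\eqref{eq:partner2} follows from $\sqrt2-1>\frac{12}{29}$.

  \emph{The case $\ell\geq2$.} We take $\rho=1-\varphi-2T$. Now $R_3>R_2$, so $m\geq14$, whence $\varphi<0.16$ and
  $\alpha_2\geq\frac{24}{25}$. Also $\delta_2\leq\frac3{28}$, because $25\varepsilon^2-28\varepsilon^3<3$.
  Hence~\eqref{eq:alpha} gives $\alpha_z>\frac67$, so that $T<\frac18$ and $\rho>0.59$. With $\xi=1-2p'\in[0,1)$,
  the left-hand side of~\eqref{eq:partner2} equals $(1-\varphi)\xi^2/(1+\xi)+2Tp'$. It is therefore enough to check that
  \[
    \frac{3.36\,\xi^2}{1+\xi}\geq(1-0.84p')(1-0.59p')-p'=-0.0911+0.9672\,\xi+0.1239\,\xi^2.
  \]
  After multiplying by $1+\xi$ and using $\xi^3\leq\xi^2$, this follows from the positivity of
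  $2.145\,\xi^2-0.8761\,\xi+0.0911$, whose discriminant is negative. We have proved~\eqref{eq:partner}.

  For the proof of~\eqref{eq:defect}, put
  \[
    L=\ell+1, \qquad a=\ell t, \qquad D=\frac{\sinh t}{\cosh Lt}, \qquad \theta=1-\rho.
  \]
  We have $R_\ell<R_z\leq R_L$, and the fraction on the right of~\eqref{eq:ascent} exceeds $\kappa$, so $\kappa\leq D^2$.
  By~\eqref{eq:alpha}, $\kappa(z-\ell)\leq\alpha_\ell-\alpha_z\leq\delta_\ell\leq De^{-a}$. Consequently,
  \begin{equation}\label{eq:theta}
    \theta\leq D\bigl(\tfrac45+2e^{-a}\bigr)+2\kappa(\ell-1).
  \end{equation}
  For $1\leq j\leq\ell$ we have $G_j/G_1\leq\beta_1\cdots\beta_{j-1}=c^{j-2}\cosh jt$ and
  \[
    0<R_z-R_j\leq\alpha_j(\beta_L-\beta_j)-(\alpha_j-\alpha_L)\beta_L\leq\beta_L-\beta_j-\kappa c^2(L-j).
  \]
  Thus $(R_z-R_j)G_j/G_1$ is at most the positive number
  \begin{align}
    x_j&=Dc^{j-1}\sinh(L-j)t-\kappa(L-j)c^j\cosh jt \label{eq:x1}\\
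    &=Dc^{j-1}\sinh(L-j)t\cdot\Bigl(1-\kappa c^2\frac{L-j}{\beta_L-\beta_j}\Bigr), \label{eq:x2}
  \end{align}
  and we have to show that $\sum_{j=1}^\ell\rho^{-j}x_j\leq1$. The first terms in~\eqref{eq:x1} telescope, since
  \[
    c^{j-1}\sinh t\,\sinh(L-j)t=c^{j-1}\cosh(L-j+1)t-c^j\cosh(L-j)t.
  \]
  In the second terms we use $c^j\cosh jt\geq1+j^2t^2/2$ and $\sum_j(L-j)j^2=L^2(L^2-1)/12$. This gives
  \begin{equation}\label{eq:Psi}
    \Psi:=1-\sum_{j=1}^\ell x_j\geq\frac{c^L}{\cosh Lt}+\frac{\kappa\ell L}2\Bigl(1+\frac{a^2}{12}\Bigr).
  \end{equation}

  We claim that
  \begin{equation}\label{eq:mean}
    \sum_{j=1}^\ell\rho^{-j}x_j\leq\frac{1-\Psi}{1-\theta\mu} \quad\text{if } \theta\mu<1, \qquad\text{where }
    \mu=\min\Bigl\{\frac{e^t}{\sinh t},\frac{\ell+2}3\Bigr\}.
  \end{equation}
  Put $x_j=0$ for $j>\ell$. If $\nu$ is a probability distribution on $\{1,2,\dots\}$ or on $\{1,\dots,\ell\}$ for which
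  $x_j/\nu_j$ is non-increasing, then Chebyshev's sum inequality yields
  $\sum\rho^{-j}x_j\leq(1-\Psi)E$, where $E=\sum\rho^{-j}\nu_j$. The last factor in~\eqref{eq:x2} is non-increasing
  in $j$, because $\beta$ is concave, and this allows two choices of $\nu$.
  First, as $e^{jt}\sinh(L-j)t$ decreases, we may take the geometric distribution with ratio $ce^{-t}$. If
  $\theta e^t/\sinh t<1$, it has $E=1/(1-\theta e^t/\sinh t)$. Second, as
  \[
    \frac{\sinh it}{i\,c^i}=\sum_{k\text{ odd}}\frac1k\binom{i-1}{k-1}\tanh^kt
  \]
  is non-decreasing in the integer $i\geq1$, we may take $\nu_j=2(L-j)/(\ell L)$. Another application of Chebyshev's
  inequality then shows that
  \[
    E-1=\theta\sum_{j=1}^\ell\rho^{-j}\sum_{i=j}^\ell\nu_i
    =\theta\sum_{j=1}^\ell\rho^{-j}\,\frac{L-j+1}2\,\nu_j\leq\theta\,\frac{\ell+2}3\,E.
  \]
  This proves~\eqref{eq:mean}.

  Since $\Psi<1$, it remains to verify that $\theta\mu\leq\Psi$. Note that $2(\ell-1)\mu\leq\frac23\ell L$, and that
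  $\kappa\ell\leq\frac34D$, because $D\ell\leq a/\cosh a<\frac34$. In view of~\eqref{eq:theta} and~\eqref{eq:Psi},
  it is enough to prove that
  \begin{equation}\label{eq:last}
    \mu\Lambda\Bigl(\frac45+2e^{-a}\Bigr)+\frac{L\Lambda}8\max\Bigl\{1-\frac{a^2}4,0\Bigr\}\leq1,
    \qquad\text{where } \Lambda=\frac{\sinh t}{c^L}.
  \end{equation}
  From $c^\ell\geq1+at/2$ we get
  \[
    (\ell+2)\Lambda\leq Z:=\frac{a+2t}{1+at/2}.
  \]
  If $a\leq2$, then $Z$ is non-decreasing in $t$ for fixed $a$, and $t\leq a/2$, so $Z\leq2a/(1+a^2/4)$. The left-hand side
  of~\eqref{eq:last}, multiplied by $1+a^2/4$, is then at most
  \[
    \frac{8a}{15}+\frac43ae^{-a}+\frac a4\Bigl(1-\frac{a^2}4\Bigr)<\frac{8a}{15}+\frac12+\frac15<1+\frac{a^2}4.
  \]
  If $2\leq a\leq3$, then $Z\leq a$, and the left-hand side of~\eqref{eq:last} is at most
  $\frac45+\frac43e^{-2}<1$. If $a\geq3$, then $c^L\geq c(1+\tanh t)=e^t$, so $\mu\Lambda\leq1$, and the left-hand side
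  is at most $\frac45+2e^{-3}<1$.
\end{proof}

The two estimates fit together whenever the summand in Proposition~\ref{prop:smooth} has at least as large a value
of $m$ as the one in Proposition~\ref{prop:defect}. This determines the order of the induction.

\begin{theorem}\label{thm:main}
  Let $K_1,\dots,K_d$ be independent random variables, where $K_i$ has the riff-shuffle distribution with parameters
  $m_i\geq1$ and $0<p_i<1$. Then the mass function of $K_1+\dots+K_d$ is $\tau$-regular for some $\tau>1$.
  In particular, it is unimodal, it attains its maximum at no more than two adjacent points, and it is log-concave
  up to the mode.
\end{theorem}
\begin{proof}
  We discard the summands with $m_i=1$. For the mass function $h$ of the sum, let $\tau(h)$ be the least value of $R_1$
  among the exceptional summands, and $\tau(h)=2$ if there are none. We show by induction on $d$ that $h$ is
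  $\tau(h)$-regular. For $d\leq1$ this is already known.

  Let $d\geq2$. We single out a summand that is not exceptional if there is one, and otherwise a summand with the least $m_i$.
  The symbols $f$, $m$, $G_j$, $R_j$, $\kappa$, $\varphi$ refer to this summand. Write $h=f*g$, where $g$ has support
  $\{0,\dots,N\}$ with $N\geq1$, and put $\tau=\tau(g)$. By induction, $g$ is $\tau$-regular. We have
  $\tau(h)=\min\{\tau,R_1\}$ if $f$ is exceptional, and $\tau(h)=\tau$ if not.

  Suppose that $x:=r_h(n+1)<\tau(h)$. The case $n=0$ being trivial, let $1\leq n\leq N+m-2$. We must show that
  $h_{n-1}<x^2h_{n+1}$. For real numbers $\sigma$ and $\lambda$, to be chosen below, put
  \[
    u_j=g_{n-m+j}, \qquad w_j=\sigma u_{j+1}-u_j, \qquad \psi_j=G_{j+1}-\lambda G_j.
  \]
  Multiplying out, and using $h_n=xh_{n+1}$, we find
  \begin{equation}\label{eq:identity}
    x^2h_{n+1}-h_{n-1}=(\sigma-x)(\lambda-x)h_{n+1}+\sum_{j=0}^mw_j\psi_j.
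  \end{equation}
  Here $\psi_0=G_1>0$, and $\psi_j=(R_j-\lambda)G_j$ for $1\leq j\leq m$. Unless $u_j=u_{j+1}=0$, the number $w_j$ has
  the sign of $\sigma-\rho_j$, where $\rho_j=r_g(n-m+j+1)$. Let $k$ be the least integer with $\rho_k\geq\tau$.
  Then $k\geq2$, for otherwise $u_j\geq\tau u_{j+1}$ for all $j\geq1$, which would give $x\geq\tau$.

  First suppose that $R_j\leq x$ for all $j$ with $k\leq j\leq m$. Let $i\geq1$ be the least index with $R_i\leq x$,
  so that $i\leq\min\{k,m\}$. We choose $\lambda=x$ and $\sigma=\rho_{i-1}<\tau$. The concave sequence $(R_j)$ either
  decreases strictly or has $R_1>x$. Hence $\psi_j>0$ for $j<i$, $\psi_i\leq0$, and $\psi_j<0$ for $j>i$. By regularity,
  $w_j\geq0$ for $j<i$ and $w_j\leq0$ for $j\geq i$. Thus no term in~\eqref{eq:identity} is negative. Furthermore,
  $u_j+u_{j+1}>0$ for
  \[
    \max\{0,m-n-1\}\leq j\leq\min\{m,m-n+N\}.
  \]
  This range contains at least three indices, and each of $w_j$ and $\psi_j$ vanishes for at most one of them.
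  So the right-hand side of~\eqref{eq:identity} is positive.

  In the remaining case there is an index $z\geq k$ with $R_z=\max_{k\leq j\leq m}R_j>x$. We choose $\lambda=R_z$ and
  $\sigma=\tau$. Then $(\sigma-x)(\lambda-x)>0$, and $w_j\psi_j\geq0$ for $j\geq k$. It suffices to prove that
  \begin{equation}\label{eq:goal}
    \sum_{j=0}^{k-1}w_j\psi_j\geq0.
  \end{equation}
  All $w_j$ in this sum are non-negative. If $R_z\leq R_1$, then so are all $\psi_j$, by concavity.

  Let $R_z>R_1$, and take $\ell$ and $\rho$ from Proposition~\ref{prop:defect}. Now $f$ is exceptional. By our choice of $f$,
  so are all summands, and $m$ is minimal. Therefore $g=f'*v$, where $f'$ is an exceptional riff-shuffle distribution with
  parameters $m'\geq m$ and $p'$, whose first ratio $R_1'$ equals $\tau$, and where $v$ is $\tau$-regular by induction.
  The quantities $\kappa'$, $\varphi'$ belonging to $f'$ do not exceed $\kappa$, $\varphi$, and $k\leq z$.
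  Hence~\eqref{eq:partner} implies the hypothesis~\eqref{eq:hyp} for $f'$, with $i=k-1$, and
  Proposition~\ref{prop:smooth} gives $\rho_1\geq\rho$. For $1\leq j<k$ we conclude that $\rho\leq\rho_j<\tau$ and
  \[
    w_{j-1}=(\tau-\rho_{j-1})u_j\geq(\tau-\rho_j)u_j=\rho_jw_j\geq\rho w_j,
  \]
  so that $w_j\leq\rho^{-j}w_0$. In~\eqref{eq:goal}, $\psi_j$ can be negative only for $1\leq j\leq\ell$, and thus
  \[
    \sum_{j=0}^{k-1}w_j\psi_j\geq w_0\Bigl(G_1-\sum_{j=1}^\ell\rho^{-j}(R_z-R_j)G_j\Bigr)\geq0
  \]
  by~\eqref{eq:defect}.
\end{proof}

Log-concavity up to the mode allows us to subtract as well as add. The argument is the lattice form of a lemma of
Yamazato~\cite{Ya78} (see also~\cite{Wa92}), and we include it for completeness.

\begin{corollary}\label{cor:signs}
  Under the assumptions of Theorem~\ref{thm:main}, the mass function of $\pm K_1\pm\dots\pm K_d$ is unimodal for every
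  fixed choice of the signs.
\end{corollary}
\begin{proof}
  Let $g$ and $g'$ be the mass functions of the sums of those $K_i$ that carry a plus and a minus sign, respectively,
  and let $M$ and $M'$ be modes of $g$ and $g'$. The mass function in question is $h_n=\sum_ig_ig'_{i-n}$.
  For $n\geq M-M'$, put $\lambda=r_{g'}(M-n)\in[0,1]$. Then
  \[
    h_{n+1}-h_n-\lambda(h_n-h_{n-1})=\sum_i(g_i-g_{i-1})(g'_{i-n-1}-\lambda g'_{i-n})\leq0.
  \]
  Indeed, by Theorem~\ref{thm:main} the first factor is non-negative and the second non-positive for $i\leq M$,
  and the signs are reversed for $i>M$. Thus $h_n\leq h_{n-1}$ implies $h_{n+1}\leq h_n$ for $n\geq M-M'$.
  Exchanging $g$ and $g'$ and taking the contrapositive, we see that $h_n<h_{n-1}$ implies $h_{n+1}<h_n$ for
  $n\leq M-M'$. Hence no strict ascent can occur after a strict descent.
\end{proof}

Long series between nearly equal teams lead to the folded normal distribution, whose density is proportional to
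$e^{-y^2/2}\cosh\eta y$ for $y>0$. This is the law of $|Y|$ for a normal variable $Y$ with mean $\eta$ and variance one,
and it is log-concave only for $|\eta|\leq1$.

\begin{corollary}\label{cor:normal}
  If $Y_1,\dots,Y_d$ are independent normal random variables with arbitrary means and variances, then
  $b_1|Y_1|+\dots+b_d|Y_d|$ has a unimodal distribution for all real $b_1,\dots,b_d$.
\end{corollary}
\begin{proof}
  We may assume that all variances equal one, all means are non-negative, and no $b_i$ vanishes. Let $J=m-K$ be the
  winning margin for a riff-shuffle variable $K$ with $t=\eta\sqrt\kappa$, where $\eta\geq0$ is fixed.
  If $m\to\infty$ and $j\sqrt\kappa\to y>0$, then
  \[
    G_j/G_1=\alpha_1\cdots\alpha_{j-1}\,c^{j-2}\cosh jt\longrightarrow e^{-y^2/2}\cosh\eta y.
  \]
  Since $\alpha_i\leq e^{-\kappa(i-1)}$ and $c^m$ is bounded, dominated convergence shows that $\sqrt\kappa\,J$ converges
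  in distribution to the folded normal law with parameter $\eta$.

  Take independent margins $J_i$ of this kind, where $\eta_i$ is the mean of $Y_i$ and $m_i\sim b_i^2n^2/2$ as $n\to\infty$.
  Let $U$ be uniform on $(0,1)$ and independent of them. By Corollary~\ref{cor:signs}, the variable
  $n^{-1}\bigl(U+\sum_i\operatorname{sgn}(b_i)J_i\bigr)$ has a unimodal density. It converges in distribution to
  $\sum_ib_i|Y_i|$, and weak limits of unimodal distributions on the line are unimodal~\cite[Chapter~1]{DhJo88}.
\end{proof}

\end{document}
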